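# Predictive Prescriptions without Mixing Rates

Claude

*Autonomous unpublished manuscript*

Bertsimas and Kallus showed that decisions computed from locally weighted data become optimal, almost surely and at almost every covariate value. Their guarantee for $k$-nearest-neighbor ($k$NN) weights assumes independent data. Their guarantees for kernel and local linear weights allow dependence that decays polynomially, with a bandwidth restricted by the rate of decay. We prove that the $k$NN prescription is asymptotically optimal for **every** stationary strongly mixing process, however slowly it mixes. The covariate distribution is arbitrary, costs need only a first moment, and $k\sim CN^\delta$ may have any exponent $\delta\in(0,1)$. The analogous statement holds for kernel, recursive kernel and local linear weights whenever the covariates have a density. For kernel weights and arbitrary covariates, we obtain the full range of bandwidth exponents under a logarithmic condition on dependence and tails. Strong mixing cannot be relaxed to ergodicity for any method.

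## 1. Introduction

A decision maker observes covariates $X\in\mathbb R^d$, with distribution $\mu$, and chooses $z\in\mathcal Z\subset\mathbb R^{d_z}$ before an uncertain quantity $Y$ is revealed. With full knowledge of the distribution she would solve

$$v^*(x)=\min_{z\in\mathcal Z}C(z|x),\qquad C(z|x)=\mathbb E[c(z;Y)\mid X=x].\tag{1}$$

Denote the solution set by $\mathcal Z^*(x)$. Given only data $(x^1,y^1),\dots,(x^N,y^N)$, Bertsimas and Kallus (2020), henceforth BK, propose the *predictive prescription*

$$\hat z_N(x)\in\arg\min_{z\in\mathcal Z}\widehat C_N(z|x),\qquad \widehat C_N(z|x)=\sum_{i=1}^Nw_{N,i}(x)\,c(z;y^i),\tag{2}$$

with weights taken from a local regression method. Their main theoretical result is that (2) is asymptotically optimal for (1). In the numbering of their arXiv version, this is Theorems 5–9, stated in general form as Theorems 15–19.

Operational data usually form a single time series whose mixing rate is unknown. It is therefore useful to have guarantees in which neither the hypotheses nor the tuning refer to that rate. Our contributions are as follows.

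a) We extend the $k$NN guarantee from independent and identically distributed (iid) data to all stationary strongly mixing data, with no loss in the covariate distribution, the moment condition or the range of $k$ (Theorem 1).

b) When $X$ has a density, we remove the mixing rate for kernel, recursive kernel and local linear weights. For local linear weights we also remove the conditions of differentiability and boundedness (Theorem 2).

c) For kernel weights and arbitrary $\mu$, we give one condition that contains all three cases of BK's Theorem 16 and allows every bandwidth exponent below $1/d$ (Theorem 3).

d) We obtain these results from new pointwise strong laws for the underlying regression estimates (Theorem 4).

### 1.1. An Illustrative Example

Suppose a market moves through independent spells. At the start of a spell a fresh pair $(X,Y)$ is drawn, with $X$ continuously distributed, and it stays in force until the spell ends. Spell lengths are independent of the pairs and equal $n\ge2$ with probability proportional to $(n\log n)^{-2}$.

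The mean length is finite, so the stationary version of this process is strongly mixing. However, two periods at distance $n$ share a spell with probability of order $1/\log n$, and the mixing coefficients decay no faster than that.

Among $N$ periods, the longest spell typically has length of order $N/\log^2N$, far more than $k=N^\delta$. At some covariate values, all $k$ neighbors are therefore copies of one observation. Moreover, the empirical mass of a ball of probability $p=k/N$, divided by $p$, has variance of order $1/(p\log N)$. This diverges, so a direct second-moment argument fails. By Theorem 1, the $k$NN prescription is nevertheless asymptotically optimal.

### 1.2. Relevant Literature

Data-driven approaches to (1) have been developed for multistage problems (Bertsimas and McCord 2019), residual-based scenarios (Kannan et al. 2022), forests (Kallus and Mao 2023) and decision-dependent uncertainty (Sun and Yu 2026). These works change the problem or the estimator. We keep both and weaken the assumptions on the data.

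The closest results concern pointwise regression. For iid data, Devroye (1981) proved distribution-free convergence at almost every point, and Walk (2008) proved the strong law for $k$NN under a first moment. For mixing data, see Boente and Fraiman (1989), Irle (1997), Hansen (2008) and Walk (2010); BK build on the last two. These results place quantitative conditions on the dependence. Recent work under mixing treats kernel regression at polynomial rates (Schafgans and Zinde-Walsh 2026), nearest-neighbor radii (Gao et al. 2026) and median-of-means estimates (Lovas and Tukora 2026).

The rate-free pointwise results known to us need other structure: a Markov chain with continuity conditions (Sancetta 2009), a known Lipschitz bound (Yakowitz et al. 1999), or responses that are conditionally independent given the covariates (Kulkarni et al. 2002). We know of no earlier pointwise strong law for these estimates that covers all strongly mixing processes.

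Our proofs use several classical ideas. The cone argument is due to Stone (1977), and interpolation between geometric sample sizes to Etemadi (1981). Lemma 2 combines a Hilbert-space covariance inequality of the kind proved by Dehling and Philipp (1982) with the change-of-density argument of Maurey (1974). Variance recursions over growing blocks are standard for $\rho$-mixing sequences (Ibragimov 1975). The functional in Lemma 5 is a variant of Peetre's $K$-functional. The new steps are a block recursion that needs no mixing rate (Lemma 3) and its use to bound the set of badly estimated covariate values, summably over all scales (Lemma 5).

## 2. From Data to Weights

We use BK's constructions, with Euclidean distance. If the weights are undefined or (2) has no solution, $\hat z_N(x)$ is arbitrary. The proofs show that, almost surely and for almost every $x$, this happens only finitely often.

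### 2.1. $k$NN

Ties are broken at random. Each observation carries a tag $u^i$, and the tags are iid uniform on $[0,1]$ and independent of the data. Order the observations lexicographically by $(\|x^i-x\|,u^i)$ and put

$$w_{N,i}(x)=\tfrac1k\,\mathbb I[\,i\text{ is among the first }k\,].\tag{3}$$

If $\mu$ gives no mass to spheres, our proof applies to any tie-breaking rule.

### 2.2. Kernel Methods

Let $K(u)$ vanish for $\|u\|>1$. On the unit ball let it equal $1$, $1-\|u\|^2$ or $(1-\|u\|^3)^3$. The kernel and recursive kernel weights, normalized to sum to one, are

$$w_{N,i}(x)\propto K\big((x^i-x)/h_N\big),\tag{4}$$

$$w_{N,i}(x)\propto K\big((x^i-x)/h_i\big).\tag{5}$$

### 2.3. Local Linear Methods

Write $\tilde x^i=(x^i-x)/h_N$ and

$$\beta_N=\Big(\sum_{i\le N}K(\tilde x^i)\,\tilde x^i(\tilde x^i)^T\Big)^{-1}\sum_{i\le N}K(\tilde x^i)\,\tilde x^i.$$

The local linear weights and their nonnegative version are

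$$w_{N,i}(x)\propto K(\tilde x^i)(1-\beta_N^T\tilde x^i),\tag{6}$$

$$w_{N,i}(x)\propto K(\tilde x^i)(1-\beta_N^T\tilde x^i)_+.\tag{7}$$

## 3. Asymptotic Optimality

We say that a statement holds *a.e.* if it holds for $(\mathbb P\otimes\mu)$-almost every pair of a sample path and a point $x$. All proofs are in the Supplement.

**Definition 1** (BK). A prescription is *asymptotically optimal* if $C(\hat z_N(x)|x)\to v^*(x)$ a.e. It is *consistent* if $\operatorname{dist}(\hat z_N(x),\mathcal Z^*(x))\to0$ a.e.

Let $\alpha(n)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over times $t$, events $A$ determined by the data up to time $t$, and events $B$ determined by the data from time $t+n$ on.

**Assumption 1 (Sampling).** *The sequence $(x^i,y^i)$ is stationary, each term is distributed as $(X,Y)$, and $\alpha(n)\to0$.*

This covers, for instance, every function of a stationary aperiodic Harris recurrent Markov chain (Bradley 2005).

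**Assumption 2 (Continuity).** *The cost is measurable in $y$ and continuous in $z$. Every $z\in\mathcal Z$ has a neighborhood on which $|c(\cdot\,;y)|\le G_z(y)$, where $G_z\ge1$ and $\mathbb EG_z(Y)<\infty$.*

**Assumption 3 (Regularity).** *The set $\mathcal Z$ is closed and nonempty. If it is unbounded, then:*

1. *$c(z;y)\ge-G_\infty(y)$ for $z$ outside a bounded set, where $G_\infty\ge1$ and $\mathbb EG_\infty(Y)<\infty$;*
2. *$\mathbb P(\lim_{\|z\|\to\infty}c(z;Y)=\infty\mid X=x)>0$ for $\mu$-almost every $x$.*

We call $G_z$ and $G_\infty$ the *envelopes*. BK's Assumptions 3–5 imply our Assumptions 2 and 3, with $G_z=|c(z;\cdot)|+1$ and $G_\infty$ constant.

**Theorem 1 ($k$NN).** *Under Assumptions 1–3, use the weights (3) with $k\sim CN^\delta$, where $C>0$ and $0<\delta<1$. Then the prescription (2) is asymptotically optimal and consistent.*

**Theorem 2 (Kernel and Local Linear Methods).** *Under Assumptions 1–3, suppose that $\mu$ has a Lebesgue density. Use any of the weights (4)–(7) with $h_N=CN^{-\delta}$, where $C>0$ and $0<\delta<1/d$. Then the prescription (2) is asymptotically optimal and consistent.*

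For kernel weights and arbitrary $\mu$ we use the following condition on a function $G\ge0$:

$$\sum_{n\ge1}\frac{\ell_G(n)}n<\infty,\qquad \ell_G(n)=\min_{L\ge0}\Big\{L\big(\alpha(n)+\tfrac1n\big)+\mathbb E\,(G(Y)-L)_+\Big\}.\tag{8}$$

**Theorem 3 (Kernel Methods, Arbitrary Covariates).** *Under Assumptions 1–3, suppose that every envelope satisfies (8). Use the weights (4) with $h_N=CN^{-\delta}$, where $C>0$ and $0<\delta<1/d$. Then the prescription (2) is asymptotically optimal and consistent.*

For a bounded envelope, (8) amounts to $\sum\alpha(n)/n<\infty$. It also holds if $\mathbb E[G\log G]<\infty$ and $\alpha(n)=O(n^{-\gamma})$ for some $\gamma>0$, as one sees by taking $L=n^{\min(\gamma,1)/2}$. Since $4\alpha(n)\le\rho(n)$, Theorem 3 contains the iid, $\rho$-mixing and $\alpha$-mixing cases of BK's Theorem 16. The table compares the remaining hypotheses.

| Weights | BK | This paper |
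|---|---|---|
| $k$NN, any $\mu$ | iid data | $\alpha(n)\to0$ |
| Kernel, any $\mu$, with $\alpha(n)=O(n^{-\gamma})$ | $\gamma>1$, $\delta<\frac{2(\gamma-1)}{d(2\gamma+3)}$ | $\gamma>0$, $\delta<1/d$ |
| Kernel, $\mu$ with a density | polynomial rate, $L\log L$ moment, reduced range of $\delta$ | $\alpha(n)\to0$, first moment, $\delta<1/d$ |
| Recursive kernel, $\mu$ with a density | $\sum\rho(n)<\infty$, $\delta<1/(2d)$ | $\alpha(n)\to0$, $\delta<1/d$ |
| Local linear | $\gamma>d+3$, smooth density bounded above and below, smooth bounded costs, reduced range of $\delta$ | $\alpha(n)\to0$, any density, first moment, $\delta<1/d$ |

The three theorems follow from a result about regression.

**Theorem 4 (Pointwise Strong Law).** *Let Assumption 1 hold and let $\mathbb E|g(Y)|<\infty$. Take the weights of Theorem 1, or those of Theorem 2 if $\mu$ has a density. Then, a.e., the weights are eventually defined and nonnegative, and*

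$$\sum_{i=1}^Nw_{N,i}(x)\,g(y^i)\longrightarrow\mathbb E[g(Y)\mid X=x].\tag{9}$$

*The same holds for the weights of Theorem 3 and arbitrary $\mu$, provided $|g|\le G$ for some integrable $G\ge1$ satisfying (8).*

Some assumption beyond ergodicity is necessary. For $\mathcal Z=[0,1]$, $Y\in[0,1]$ and $c(z;y)=(z-y)^2$, the excess cost of a decision is its squared distance from $\mathbb E[Y|X=x]$. Nobel (1999) proved that no measurable regression procedure is weakly consistent for all stationary ergodic processes in $[0,1]^2$. Hence no prescription is asymptotically optimal for all such processes.

## 4. Concluding Remarks

The polynomial choices of $k$ that work for independent data work for every stationary strongly mixing process. The same is true of bandwidths when the covariates have a density.

Our results are asymptotic and give no speed of convergence. We do not claim that (8) is the weakest possible condition. BK's results for recursive kernels with singular $\mu$, censored data and decision-dependent uncertainty are not subsumed here, and we do not treat trees or forests.

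# Supplement

Assumption 1 is in force throughout. In Sections 5–7 we fix $g\ge0$ with $W=g(Y)$ integrable, and write

$$W^i=g(y^i),\quad m(x)=\mathbb E[W|X=x],\quad e^i=(x^i,u^i),\quad \nu_N=\frac1N\sum_{i\le N}W^i\delta_{e^i},\quad \nu=\mathbb E\nu_N.$$

The total mass of a nonnegative measure $\lambda$ is $|\lambda|$. The sequence $\ell(n)=\ell_g(n)$ is nonincreasing and tends to zero.

## 5. Neighborhoods and Sectors

Let $\pi(x,\xi)=\mathbb P(\|X-x\|<\|\xi-x\|)$. For $p>0$ define

$$B_p(x)=\big\{(\xi,u)\in\mathbb R^d\times[0,1]:\ \pi(x,\xi)+u\,\mathbb P(\|X-x\|=\|\xi-x\|)\le p\big\}.$$

These sets increase with $p$ and are initial segments of the order used in (3). For $p\le1$ we have $\mathbb P(e^1\in B_p(x))=p$. We identify a subset of $\mathbb R^d$ with its product with $[0,1]$. A closed ball about $x$ of $\mu$-mass $q$ then lies inside $B_q(x)$ and contains $B_p(x)$ for every $p<q$.

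The ratio $\nu(B_p(x))/p$ is a convex combination of the $\mu$-averages of $m$ over an open and a closed ball about $x$. For $x$ in the support of $\mu$, their common radius tends to zero with $p$. The Lebesgue–Besicovitch differentiation theorem therefore gives

$$\lim_{p\to0}\nu(B_p(x))/p=m(x)\quad\text{for $\mu$-almost every }x.\tag{10}$$

Call a Borel cone $\Gamma\subset\mathbb R^d\setminus\{0\}$ *narrow* if any two of its vectors make an angle less than $\pi/3$. By the law of cosines,

$$b,b'\in\Gamma,\quad\|b'\|\le\|b\|\quad\Longrightarrow\quad\|b-b'\|<\|b\|.\tag{11}$$

The set $\mathbb R^d\setminus\{0\}$ can be partitioned into a finite number $\gamma_d$ of narrow cones. Fix any narrow cone $\Gamma$ and define the *sectors*

$$S_p(x)=\{(\xi,u)\in B_p(x):\xi-x\in\Gamma\}.$$

**Lemma 1.**

*(a) For every point $e$, $\mu\{x:e\in S_p(x)\}\le p$.*

*(b) For every $x$ there is a Borel set $V_p(x)$, of $\mu$-mass at most $(1+\gamma_d)p$, that contains every $x'$ for which $S_p(x')$ meets $S_p(x)$.*

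*(c) For a finite measure $\lambda\ge0$, put $\lambda^*(x)=2\sup_{l\ge0}2^l\lambda(S_{2^{-l}}(x))$. Then $\lambda(S_p(x))\le p\lambda^*(x)$ for $p\le1$, and $\mu\{\lambda^*>t\}\le2(1+\gamma_d)|\lambda|/t$.*

*Proof.* (a) Fix $\xi$ and let $D=\{x:\xi-x\in\Gamma,\ \pi(x,\xi)\le p\}$. For $x\in D$, (11) shows that $\{x'\in D:\|\xi-x'\|\le\|\xi-x\|\}$ lies in the open ball about $x$ of radius $\|\xi-x\|$. It therefore has mass at most $p$. The set $D$ is a countable increasing union of such sets, so $\mu(D)\le p$. This proves (a). Summing over a partition into narrow cones also gives

$$\mu\{x\ne\xi:\pi(x,\xi)\le p\}\le\gamma_dp.\tag{12}$$

(b) Let $(\xi,u)$ belong to both sectors. If $\|\xi-x'\|\le\|\xi-x\|$, then by (11) the point $x'$ lies in a closed ball about $x$ of mass at most $p$. The union of all such balls has mass at most $p$. Otherwise $x'\ne x$, and (11) gives $\pi(x',x)\le\pi(x',\xi)\le p$. By (12), these points $x'$ lie in a set of mass at most $\gamma_dp$.

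(c) The first claim follows from monotonicity. Call $S_q(x)$, with $q=2^{-l}$, *heavy* if its $\lambda$-mass exceeds $tq/2$. For $l=0,1,\dots$ in turn, select a maximal family of heavy sectors with $q=2^{-l}$ that are disjoint from each other and from those selected earlier. Each family is finite.

If $\lambda^*(x)>t$, some $S_{2^{-l}}(x)$ is heavy, and it meets a selected sector $S_q(x')$ with $q\ge2^{-l}$. Hence $x\in V_q(x')$. By disjointness, the values of $q$ over all selected sectors sum to at most $2|\lambda|/t$. $\square$

A *sector norm* is a seminorm on finite signed measures of the form

$$\|\sigma\|^2=\sum_lb_l\int\Big(\frac{\sigma(S_{p_l}(x))}{p_l}\Big)^2\mu(dx),\qquad b_l>0,\qquad\Delta:=\sum_l\frac{b_l}{p_l}<\infty.\tag{13}$$

It is the norm of a linear image of $\sigma$ in a separable Hilbert space. By Lemma 1(a), $\|\delta_e\|^2\le\Delta$ for every $e$.

## 6. Mixing Processes

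Extend the tagged data to a stationary sequence indexed by $\mathbb Z$, and adjoin an independent copy, marked by primes. Mixing coefficients are subadditive over independent sequences (Bradley 2005, Theorem 5.1). The joint sequence therefore has coefficients at most $2\alpha(n)$, and in particular is ergodic.

Let $T$ be its shift, and let $\mathcal F_I$ be the $\sigma$-algebra generated by its terms with index in $I$. A random element is *even* if exchanging the two copies preserves it, and *odd* if the exchange reverses its sign. Bounded odd elements have mean zero.

The first lemma bounds all covariances across a gap by a single small random weight.

**Lemma 2.** *For every $n\ge1$ there is an even random variable $\chi\ge0$ with $\|\chi\|_2\le20\sqrt{\alpha(n)}$ such that*

$$|\operatorname{Cov}(\phi,\psi)|\le\mathbb E[\chi(\phi^2+\psi^2)]\tag{14}$$

*for all bounded $\mathcal F_{(-\infty,0]}$-measurable $\phi$ and all bounded $\mathcal F_{[n,\infty)}$-measurable $\psi$.*

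*Proof.* Davydov's inequality (Hall and Heyde 1980, Corollary A.2) gives

$$|\operatorname{Cov}(\phi,\psi)|\le8\sqrt{2\alpha(n)}\,\|\phi\|_4\|\psi\|_4.$$

Take finitely many pairs $(\phi_i,\psi_i)$, changing signs so that their covariances are nonnegative, and put $Z=\sum_i(\phi_i^2+\psi_i^2)$. Apply the inequality to $\sum_i\epsilon_i\phi_i$ and $\sum_i\epsilon_i\psi_i$, and average over independent uniform signs $\epsilon_i$. Hölder's inequality and the bound $\mathbb E_\epsilon(\sum\epsilon_ia_i)^4\le3(\sum a_i^2)^2$ yield

$$\sum_i|\operatorname{Cov}(\phi_i,\psi_i)|\le8\sqrt{6\alpha(n)}\,\|Z\|_2\le\max_{\chi\in\mathcal K}\mathbb E[\chi Z],\tag{15}$$

where $\mathcal K=\{\chi\ge0:\|\chi\|_2\le20\sqrt{\alpha(n)}\}$. This set is convex and weakly compact in $L^2$.

Let $F_i(\chi)$ be the right side of (14) minus the left side, for the $i$th pair. Suppose the compact convex set $\{(F_i(\chi))_i:\chi\in\mathcal K\}$ missed the nonnegative orthant. Separation would give numbers $t_i\ge0$ with $\sum t_iF_i<0$ on $\mathcal K$. This contradicts (15) for the pairs $\sqrt{t_i}(\phi_i,\psi_i)$.

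So any finitely many of the weakly closed constraints (14) can be met in $\mathcal K$. By compactness, one $\chi$ meets them all. Its image under the exchange also does, and the average of the two is even. $\square$

From now on, fix $s\in(0,1)$ and an integer $R$ with $7R^{s-1}\le\frac12$. The symbol $\lesssim$ hides a factor that depends only on $R$.

Given $n_0\ge1$, let $n_j=n_0R^j$ and $I_j=\{1,\dots,n_j\}$. A random element $v$ has *level $j$* if it is $\mathcal F_{I_j}$-measurable. Its block average

$$\bar v=\frac1R\sum_{l=0}^{R-1}v\circ T^{ln_j}$$

then has level $j+1$. The next lemma shows that block averaging contracts second moments, up to summable errors, once certain blocks are excluded.

**Lemma 3.** *For every $n_0$ there are a random variable $\chi^*\ge0$, even variables $H_j\ge0$ of level $j$, and constants $\varepsilon_j\ge0$ with the following properties.*

*(a) We have*

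$$\bar H_j\le H_{j+1},\qquad H_j\le\frac1{n_j}\sum_{t\in I_j}\chi^*\circ T^t,\qquad\mathbb E(\chi^*)^2+\sum_j\varepsilon_j\lesssim\alpha(n_0).$$

*(b) Let $v$ be odd, of level $j$, with values in any separable Hilbert space. If $\|v\|\le1$, and $v=0$ on $\{H_j\ge1\}$, then*

$$R^s\,\mathbb E\|\bar v\|^2\le\tfrac12\mathbb E\|v\|^2+\varepsilon_j.$$

*Proof.* Take $\chi$ from Lemma 2 with gap $n_0$. Let $\chi_r=\mathbb E[\chi|\mathcal F_{(-r,r)}]$ for $r\ge1$, and $\chi^*=2R\sup_r\chi_r$. Doob's inequality gives $\mathbb E(\chi^*)^2\lesssim\alpha(n_0)$.

For $t\in I_j$ let $r_t=\min(t,n_j+1-t)$, and define

$$H_j=\frac{2R}{n_j}\sum_{t\in I_j}\Big(\max_{r\le r_t}\chi_r\Big)\circ T^t,\qquad A_j=\frac1{n_j}\sum_{t\in I_j}\chi\circ T^t,\qquad\tilde A_j=\frac1{n_j}\sum_{t\in I_j}\chi_{r_t}\circ T^t.$$

Then $H_j$ is even and of level $j$, and $\tilde A_j\le H_j/(2R)$. Merging blocks can only increase the distance from an index to the boundary of its block, so $\bar H_j\le H_{j+1}$. The second inequality in (a) is immediate.

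For integers $|q|\le R$ put

$$\eta_{j,q}=\mathbb E[A_j\circ T^{qn_j}\mid\mathcal F_{I_j}]-\tilde A_j,\qquad\varepsilon_j=R^2\max_q\mathbb E\eta_{j,q}^2.$$

By the triangle inequality,

$$\|\eta_{j,q}\|_2\le R\,\|A_j\circ T^{n_j}-A_j\|_2+\big\|\mathbb E[A_j|\mathcal F_{I_j}]-\tilde A_j\big\|_2.\tag{16}$$

We show that both norms on the right are square summable in $j$. Let $\varsigma$ be the spectral measure of $\chi$ on $[-\pi,\pi]$, which has mass $\|\chi\|_2^2$. Then

$$\|A_j\circ T^{n_j}-A_j\|_2^2\le\int\min\Big\{n_j|\vartheta|,\frac{2\pi}{n_j|\vartheta|}\Big\}^2\varsigma(d\vartheta).$$

Since $n_j$ is geometric, the sum of the integrands over $j$ is bounded by an absolute constant.

For the second norm, let $d_r=\|\chi_{r+1}-\chi_r\|_2^2$, so that $\sum_rd_r\le\|\chi\|_2^2$. For $t\in I_j$,

$$\mathcal F_{(t-r_t,t+r_t)}\subset\mathcal F_{I_j}\subset\mathcal F_{(t-n_j,t+n_j)}.$$

Orthogonality of martingale increments gives

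$$\big\|\mathbb E[\chi\circ T^t|\mathcal F_{I_j}]-\chi_{r_t}\circ T^t\big\|_2^2\le\sum_{r_t\le r<n_j}d_r.$$

At most $2r$ indices $t$ have $r_t\le r$. By convexity, the square of the second norm in (16) is at most $\sum_{r<n_j}2rd_r/n_j$. Its sum over $j$ is at most $4\|\chi\|_2^2$. This proves (a).

For (b), let $b=\|v\|^2\le1$. This variable has level $j$ and vanishes unless $\tilde A_j\le1/(2R)$. Using $b\eta\le b/(2R)+R\eta^2/2$, we get, for $|q|\le R$,

$$\mathbb E[b\cdot(A_j\circ T^{qn_j})]=\mathbb E[b\tilde A_j]+\mathbb E[b\,\eta_{j,q}]\le\frac{\mathbb Eb}R+\frac{\varepsilon_j}{2R}.\tag{17}$$

Let $3\le q<R$. For every $t\in(n_j,2n_j]$, the element $v$ depends on times up to $t$, and $v\circ T^{qn_j}$ on times from $t+n_0$ on. Both have mean zero. Apply (14), shifted by $t$, to their coordinates in an orthonormal basis. Sum over the coordinates and average over $t$. By stationarity and (17),

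$$\mathbb E\langle v,v\circ T^{qn_j}\rangle\le\mathbb E[b\cdot(A_j\circ T^{n_j})]+\mathbb E[b\cdot(A_j\circ T^{(1-q)n_j})]\le\frac{2\mathbb Eb+\varepsilon_j}R.$$

The expansion of $\mathbb E\|\bar v\|^2$ has $R^2$ ordered pairs of blocks. At most $5R$ of them are fewer than three steps apart, and each of these has expected inner product at most $\mathbb Eb$. Hence $\mathbb E\|\bar v\|^2\le(7\mathbb Eb+\varepsilon_j)/R$, which gives (b). $\square$

## 7. Local Strong Laws

We use Lemma 3 twice. The first use splits the sampling error into a part of small mass and a part of small norm.

**Lemma 4.** *Suppose $\mathbb EW\le1$, and fix $n_0$ and a sector norm. There are random signed measures $\sigma_j$, random measures $\rho_j\ge0$ and a nonrandom measure $\lambda$ such that, for all $j$ and all Borel sets $A$,*

$$|\nu_{n_j}(A)-\nu(A)-\sigma_j(A)|\le\rho_j(A),\qquad\mathbb E\rho_j\le\lambda,$$

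*and*

$$|\lambda|\lesssim\ell(n_0),\qquad\sum_jR^{sj}\,\mathbb E\|\sigma_j\|^2\lesssim n_0^3\Delta.$$

*Proof.* Let $L$ attain the minimum defining $\ell(n_0)$. Since $L/n_0\le\ell(n_0)\le\mathbb EW$, we have $L\le n_0$. Put

$$\xi_t=(W^t\wedge L)\delta_{e^t}-(W'^t\wedge L)\delta_{e'^t},\qquad\kappa=(4n_0^3\Delta)^{-1/2},$$

so that $\|\kappa\xi_t\|^2\le1/n_0$. Define odd elements of level $j$ recursively:

$$\tilde v_0=\frac\kappa{n_0}\sum_{t\in I_0}\xi_t,\qquad v_j=\tilde v_j\,\mathbb I[H_j<1,\ \|\tilde v_j\|\le1],\qquad\tilde v_{j+1}=R^{s/2}\bar v_j.$$

Lemma 3(b) gives $\mathbb E\|\tilde v_{j+1}\|^2\le\frac12\mathbb E\|\tilde v_j\|^2+\varepsilon_j$. Therefore

$$\sum_j\mathbb E\|\tilde v_j\|^2\lesssim\alpha(n_0)+1/n_0.\tag{18}$$

Say that the block $ln_i+I_i$ *fails* if the indicator in the definition of $v_i$, shifted by $ln_i$, is zero. Let $D_j$ be the union of the failed blocks contained in $I_j$. By induction,

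$$v_j=\kappa R^{sj/2}\tilde\sigma_j,\qquad\text{where}\quad\tilde\sigma_j=\frac1{n_j}\sum_{t\in I_j\setminus D_j}\xi_t.$$

If a block fails because its shifted $H_i$ is at least one, then the average of $(\chi^*)^2\circ T^t$ over it is at least one. The maximal such blocks in $I_j$ are disjoint, so their total length is at most $\sum_{t\in I_j}(\chi^*)^2\circ T^t$. Together with (18), this gives

$$\frac{\mathbb E\,\#D_j}{n_j}\le\mathbb E(\chi^*)^2+\sum_i\mathbb P(\|\tilde v_i\|>1)\lesssim\alpha(n_0)+1/n_0.$$

Let $\tilde\rho_j$ be the measure

$$\frac1{n_j}\sum_{t\in I_j}\big((W^t-L)_++L\,\mathbb I[t\in D_j]\big)\delta_{e^t}$$

plus the same expression for the primed copy. It dominates the variation of $\nu_{n_j}-\nu'_{n_j}-\tilde\sigma_j$. An index in a failed block stays deleted at all higher levels, so $\tilde\rho_{j+1}$ dominates the block average of $\tilde\rho_j$. Hence the measures $\mathbb E\tilde\rho_j$ increase to a measure $\lambda$ with $|\lambda|\lesssim\ell(n_0)$.

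Finally, obtain $\sigma_j$ and $\rho_j$ from $\tilde\sigma_j$ and $\tilde\rho_j$ by integrating out the primed copy. The norm bound follows from (18) and Jensen's inequality. $\square$

Lemma 4 will give convergence in mean. Without a mixing rate it does not give almost sure convergence, because the deleted mass need not be summable over scales.

For the second use of Lemma 3, fix $a\in(0,s)$, $n_0\ge1$ and $p_0>0$. Set

$$p_j=p_0R^{-aj},\qquad f_j(x)=\frac{\nu_{n_j}(S_{p_j}(x))}{p_j},\qquad\|\sigma\|_j^2=\sum_{l\ge j}R^{-s(l-j)}\int\Big(\frac{\sigma(S_{p_l}(x))}{p_l}\Big)^2\mu(dx).$$

These are sector norms because $a<s$. They satisfy $\|\sigma\|_{j+1}^2\le R^s\|\sigma\|_j^2$.

**Lemma 5.** *We have $f_j(x)-f'_j(x)\to0$ a.e.*

*Proof.* Rescale $g$ so that $\mathbb EW<1/4$. By discarding finitely many levels, we may take $n_0$ so large that $\mathbb E\chi^*<1/2$ in Lemma 3.

*Step 1: a bounded potential.* For $\theta=(\theta_t,\theta'_t)_{t\in I_j}\in[0,1]^{2n_j}$, define

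$$\sigma_\theta=\frac1{n_j}\sum_{t\in I_j}\big(\theta_tW^t\delta_{e^t}-\theta'_tW'^t\delta_{e'^t}\big),\qquad M_\theta=\frac1{n_j}\sum_{t\in I_j}\big(\theta_tW^t+\theta'_tW'^t\big),$$

$$\Psi_j=\min_\theta\big\{(1-H_j-M_\theta)_++\|\sigma_\theta\|_j^2\big\}.\tag{19}$$

Thus $\theta$ retains a fraction of each observation. Retained mass is rewarded, and discrepancy between the two copies is penalized.

Choose a measurable minimizer of level $j$, and let $v_j$ be the corresponding $\sigma_\theta$. The first term in (19) is convex in $\theta$, and a squared Hilbert norm is strictly convex. So all minimizers give the same element of the Hilbert space of $\|\cdot\|_j$, and this element is consequently odd.

Comparison with $\theta=0$ gives

$$\|v_j\|_j^2\le\Psi_j\le(1-H_j)_+.$$

Hence Lemma 3(b) applies to $v_j$.

At level $j+1$, use as a competitor the concatenation of the minimizers of the $R$ sub-blocks. Since $H_{j+1}\ge\bar H_j$ and the positive part is convex, the first term of (19) is at most the average of the first terms of the sub-blocks. The second term is at most $R^s\|\bar v_j\|_j^2$. Therefore

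$$\mathbb E\Psi_{j+1}\le\mathbb E\Psi_j-\mathbb E\|v_j\|_j^2+R^s\mathbb E\|\bar v_j\|_j^2\le\mathbb E\Psi_j-\tfrac12\mathbb E\|v_j\|_j^2+\varepsilon_j.$$

Since $0\le\Psi_j\le1$ and $\sum\varepsilon_j<\infty$, summation gives

$$\sum_j\|v_j\|_j^2<\infty\quad\text{almost surely}.\tag{20}$$

*Step 2: few sectors contain unretained mass.* By Lemma 3(a) and the ergodic theorem, almost surely $H_j+|\nu_{n_j}|+|\nu'_{n_j}|<1$ for all large $j$. Fix such a path and such a $j$. The objective in (19) then equals $1-H_j-M_\theta+\|\sigma_\theta\|_j^2$ on the whole cube.

At the chosen minimizer, let $F=\{e^t:\theta_t<1,\ W^t>0\}$. For these indices the partial derivative in $\theta_t$ is nonnegative, which means that

$$\langle v_j,\delta_e\rangle_j\ge\tfrac12\qquad(e\in F).\tag{21}$$

Let $U=\{x:S_{p_j}(x)\cap F\ne\varnothing\}$. Map each $x\in U$ to the point of $S_{p_j}(x)\cap F$ with the lowest index. Let $\tau$ be the image of $\mu|_U$ under this map. It is a measure on $F$ with $|\tau|=\mu(U)$.

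For $l\ge j$, parts (b) and (a) of Lemma 1 give, respectively,

$$\tau(S_{p_l}(x))\le\tau(S_{p_j}(x))\le(1+\gamma_d)p_j,\qquad\int\tau(S_{p_l}(x))\,\mu(dx)\le p_l|\tau|.$$

It follows that

$$\|\tau\|_j^2\le(1+\gamma_d)|\tau|\sum_{l\ge j}R^{(a-s)(l-j)}=\Lambda|\tau|,\qquad\Lambda=\frac{1+\gamma_d}{1-R^{a-s}}.$$

Integrating (21) against $\tau$ gives $|\tau|/2\le\|v_j\|_j\sqrt{\Lambda|\tau|}$. Hence $\mu(U)\le4\Lambda\|v_j\|_j^2$. The same argument with $-v_j$ bounds the corresponding set $U'$ for the primed copy.

*Step 3: conclusion.* Outside $U\cup U'$ we have $f_j(x)-f'_j(x)=v_j(S_{p_j}(x))/p_j$. By Chebyshev's inequality, for every $\epsilon>0$,

$$\mu\{x:|f_j(x)-f'_j(x)|>\epsilon\}\le(8\Lambda+\epsilon^{-2})\|v_j\|_j^2.$$

These bounds are summable by (20). The Borel–Cantelli lemma, applied to $\mu$, completes the proof. $\square$

**Lemma 6.** *Fix $a\in(0,1)$.*

*(a) A.e., for all sequences $q_N$ with $N^aq_N$ bounded away from $0$ and $\infty$,*

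$$(\nu_N-\nu)(S_{q_N}(x))=o(q_N)\qquad\text{and}\qquad\nu_N(B_{q_N}(x))/q_N\to m(x).\tag{22}$$

*(b) Suppose $\sum\ell(n)/n<\infty$. Then a.e. on the set where $\mu\{x\}=0$, (22) holds for all sequences $q_N\to0$ with $q_N\ge N^{-a}$.*

*Proof.* Choose $s\in(a,1)$ and a corresponding $R$, and rescale so that $\mathbb EW\le1$.

*Step 1: sectors along the grid $(n_j,p_j)$.* Fix $J$. Apply Lemma 4 with starting length $n_J$ and norm $\|\cdot\|_J$, and index the resulting measures by $j\ge J$. By the definition of that norm,

$$\sum_{j\ge J}\int\mathbb E\Big(\frac{\sigma_j(S_{p_j}(x))}{p_j}\Big)^2\mu(dx)\le\sum_{j\ge J}R^{s(j-J)}\mathbb E\|\sigma_j\|_J^2<\infty.$$

Hence $\limsup_j\mathbb E|f_j(x)-\mathbb Ef_j(x)|\le\lambda^*(x)$ for $\mu$-almost every $x$, where $|\lambda|\lesssim\ell(n_J)$. Let $J\to\infty$. By Lemma 1(c), the upper limit is zero for $\mu$-almost every $x$.

Take such an $x$ at which Lemma 5 also holds almost surely. Fix an unprimed path for which it holds almost surely in the primed copy. Then

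$$f_j(x)-\mathbb Ef_j(x)=\big(f_j(x)-f'_j(x)\big)+\big(f'_j(x)-\mathbb Ef_j(x)\big)$$

is a sequence of constants that tends to zero in probability under the primed copy. It therefore tends to zero. This proves the first claim of (22) along the grid.

*Step 2: balls along the grid.* If $\mu\{x\}=0$, then almost surely no $x^i$ equals $x$. Summing Step 1 over $\gamma_d$ cones and using (10) proves the second claim of (22) along the grid.

Suppose instead that $\mu\{x\}=\omega>0$. For $p<\omega$ we have $B_p(x)=\{x\}\times[0,p/\omega]$. Put $Q^t=W^t\,\mathbb I[x^t=x]$ and $k_j=n_jp_j$, which grows geometrically. We must show that

$$k_j^{-1}\sum_{t\le n_j}Q^t\,\mathbb I[u^t\le p_j/\omega]\to m(x)\quad\text{almost surely}.$$

The probability that some term of the sum exceeds $k_j$ is at most $k_j\mathbb P(Q^1>k_j)/\omega$, which is summable. So we may replace $Q^t$ by $Q^t\,\mathbb I[Q^t\le k_j]$.

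Condition on the untagged data. The conditional mean of the truncated expression tends to $\mathbb EQ^1/\omega=m(x)$, by the ergodic theorem and comparison with fixed truncation levels. Its expected conditional variance is at most $\mathbb E[(Q^1)^2;Q^1\le k_j]/(\omega k_j)$, which is also summable. The claim follows.

*Step 3: interpolation.* Steps 1 and 2 hold a.e. simultaneously for all integers $n_0$ and all rational $p_0$. Fix an integer $M\ge1$. Every large $N$ lies between

$$N^-=n_0R^j\quad\text{and}\quad N^+=(n_0+1)R^j$$

for some $j$ and some $M\le n_0<MR$. We can also choose $q^-\le q_N\le q^+\le(1+1/M)q^-$, with $q^\pm$ of the form $p_0R^{-aj}$ and $p_0$ in a finite set of rationals. Since $W\ge0$,

$$\tfrac M{M+1}\,\nu_{N^-}(S_{q^-}(x))\le\nu_N(S_{q_N}(x))\le\tfrac{M+1}M\,\nu_{N^+}(S_{q^+}(x)).$$

By (10),

$$\nu\big(B_{q^+}(x)\setminus B_{q^-}(x)\big)\le\big(m(x)/M+o(1)\big)q_N,\qquad\nu(B_{q^+}(x))\le(2m(x)+o(1))q_N.$$

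The same bounds hold for sectors, which are the intersections of these sets with a fixed cone. Thus $\limsup_N|(\nu_N-\nu)(S_{q_N}(x))|/q_N\le3m(x)/M$. The argument applies equally to $B$ in place of $S$. Letting $M\to\infty$ proves (a).

*Step 4: proof of (b).* Choose $a'\in(a,s)$ and $b>0$ with $a'+3b<s(1-b)$. Fix integers $n,M\ge1$ and let $N=nR^i$. Let $P_N$ be the set of integer powers of $1+1/M$ in $[N^{-a'},1]$.

Use the sector norm whose parameters range over $P_N$, with all $b_l=1$. Then $\Delta=O(N^{a'})$. Apply Lemma 4 with $n_0=nR^{\lfloor bi\rfloor}$ at level $j=i-\lfloor bi\rfloor$. Bounding $\rho_j$ by Lemma 1(c) and $\sigma_j$ by Chebyshev's inequality gives, for each fixed $\epsilon>0$,

$$(\mathbb P\otimes\mu)\Big\{\max_{p\in P_N}\frac{|(\nu_N-\nu)(S_p(x))|}p>\epsilon\Big\}=O\Big(\ell(nR^{\lfloor bi\rfloor})+N^{a'+3b-s(1-b)}\Big).$$

This is summable in $i$, because $\ell$ is nonincreasing and $\sum\ell(n)/n<\infty$. So the maximum tends to zero a.e., for all $n$ and $M$.

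Repeat Step 3, now taking $q^\pm$ to be consecutive powers of $1+1/M$. They belong to $P_{N^\pm}$ for large $N$ because $a'>a$. This gives the first claim of (22). Summing over cones gives the second when $\mu\{x\}=0$. $\square$

## 8. Proofs of the Asymptotic Results

*Proof of Theorem 4.* It suffices to treat $g\ge0$. We apply Lemma 6 both to $g$ and to the constant function $1$.

*$k$NN weights.* Take $a=1-\delta$ and $q_N^\pm=(1\pm\epsilon)k/N$ with $0<\epsilon<1$. By Lemma 6(a) for the constant function, eventually $B_{q_N^-}(x)$ contains fewer than $k$ observations and $B_{q_N^+}(x)$ contains more than $k$. Both sets are initial segments of the neighbor order. Hence

$$\frac Nk\,\nu_N(B_{q_N^-}(x))\le\sum_iw_{N,i}(x)W^i\le\frac Nk\,\nu_N(B_{q_N^+}(x)).$$

The outer terms tend to $(1-\epsilon)m(x)$ and $(1+\epsilon)m(x)$. Letting $\epsilon\to0$ gives (9).

*Weights (4)–(7), when $\mu$ has a density $\varphi$.* Take $a=\delta d$. Fix a sequence of finite partitions of $\mathbb R^d\setminus\{0\}$ into narrow cones, with angular mesh tending to zero. Apply Lemma 6(a) to all these cones. Almost every $x$ is a Lebesgue point of both $\varphi$ and $m\varphi$, with $\varphi(x)>0$.

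For $r>0$, the closed ball of radius $rh_N$ about such an $x$ has mass $q_N\asymp N^{-a}$. It lies between $B_{(1-1/N)q_N}(x)$ and $B_{q_N}(x)$. By (10), (22) and the Lebesgue point property,

$$\frac1{Nh_N^d}\sum_{i\le N}W^i\,\phi\Big(\frac{x^i-x}{h_N}\Big)\longrightarrow m(x)\varphi(x)\int\phi(u)\,du\tag{23}$$

whenever $\phi$ is the indicator of $\{u\in\Gamma:\|u\|\le r\}$ for one of our cones $\Gamma$.

Any function that is continuous on the closed unit ball and zero outside it is, away from the origin, a uniform limit of linear combinations of such indicators with $r\le1$. Almost surely no $x^i$ equals $x$, so (23) extends to these functions. The same argument gives (23) simultaneously for all bandwidth sequences of exact order $N^{-\delta}$.

Taking $\phi=K$, for $g$ and for $1$, proves (9) for the weights (4).

Next take the constant function, and let $\phi$ run over the entries of $K(u)u$ and $K(u)uu^T$. Since $\int K(u)u\,du=0$ and $\int K(u)uu^Tdu$ is positive definite, $\beta_N$ is eventually defined and tends to zero. On the support of the kernel, $|\beta_N^T\tilde x^i|\le\|\beta_N\|$. So the weights (6) and (7) eventually coincide, and they equal the weights (4) up to factors $1+o(1)$, uniformly in $i$. This proves (9) for both.

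For the weights (5), split the indices into blocks $(N_l,N_{l+1}]$ with $N_{l+1}=\lceil(1+\epsilon)N_l\rceil$. The kernel is radially nonincreasing. So the sum of $W^iK((x^i-x)/h_i)$ over a block lies between the two sums obtained by replacing $h_i$ with $h=h_{N_{l+1}}$ and with $h=h_{N_l}$. Each of these is a difference of two sums covered by (23), and equals

$$\Big(m(x)\varphi(x)\int K+o(1)\Big)(N_{l+1}-N_l)\,h^d.$$

Note that $\sum_{i\le N}h_i^d$ is asymptotic to a positive multiple of $N^{1-\delta d}$. Adding the blocks and letting $\epsilon\to0$ therefore gives

$$\frac{\sum_{i\le N}W^iK((x^i-x)/h_i)}{\sum_{i\le N}h_i^d}\longrightarrow m(x)\varphi(x)\int K.$$

Dividing by the same relation for the constant function proves (9).

*Weights (4), for arbitrary $\mu$.* Let $Z_N=N^{-1}\sum_{i\le N}W^iK((x^i-x)/h_N)$. If $x$ is an atom, then $Z_N$ eventually lies between $\nu_N(\{x\})$ and the $\nu_N$-mass of any fixed ball about $x$. The ergodic theorem gives $Z_N\to m(x)\mu\{x\}$, and (9) follows.

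Otherwise choose $a\in(\delta d,1)$. Both $g$ and $1$ are bounded by $G$, so Lemma 6(b) applies to both. Because it holds for all admissible sequences at once, it gives two estimates uniformly over closed balls about $x$ of radius at most $h_N$:

- A ball of $\mu$-mass $q\ge2N^{-a}$ has $\nu_N$-mass $(m(x)+o(1))q$.
- A ball of smaller $\mu$-mass lies in $B_{2N^{-a}}(x)$ and has $\nu_N$-mass $O(N^{-a})$.

Each of our kernels is a mixture of indicators of centered closed balls of radius at most one. Hence

$$Z_N=(m(x)+o(1))\,\mathbb EK\big((X-x)/h_N\big)+O(N^{-a}).$$

For $\mu$-almost every $x$ we have $\liminf_{r\to0}r^{-d}\,\mathbb P(\|X-x\|\le r)>0$ (Devroye 1981, Lemma 2.2). The expectation above is thus at least a positive multiple of $N^{-\delta d}$, and the remainder is negligible in comparison. Taking the ratio for $g$ and $1$ proves (9). $\square$

*Proof of Theorems 1–3.* Fix a regular conditional distribution of $Y$ given $X$. Choose a countable base for the relative topology of $\mathcal Z$, consisting of nonempty sets $V$ on each of which one envelope bounds $|c|$. Let $\mathcal G$ consist of the functions

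$$\inf_{z\in V}c(z;\cdot)\quad\text{and}\quad\sup_{z\in V}c(z;\cdot)$$

for $V$ in this base. If $\mathcal Z$ is unbounded, add the functions

$$g_r=\min\Big\{r,\ \inf_{z\in\mathcal Z,\,\|z\|>r}c(z;\cdot)\Big\}$$

for all sufficiently large integers $r$.

The family $\mathcal G$ is countable. Its members are measurable, by continuity in $z$, and each is bounded in absolute value by a multiple of an envelope. By Theorem 4, a.e. the weights are eventually nonnegative and (9) holds, with a finite limit, for every member of $\mathcal G$. Fix such a path and point $x$, at which the second part of Assumption 3 also holds if $\mathcal Z$ is unbounded.

By dominated convergence, $\mathbb E[\sup_Vc-\inf_Vc\mid X=x]\to0$ as $V$ shrinks to a point. So $C(\cdot|x)$ is continuous. On $V$, the function $\widehat C_N(\cdot|x)$ eventually lies between the weighted averages of $\inf_Vc$ and $\sup_Vc$. A finite covering argument now shows that $\widehat C_N(\cdot|x)\to C(\cdot|x)$ uniformly on compact subsets of $\mathcal Z$.

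If $\mathcal Z$ is unbounded, the functions $g_r$ increase to a limit that is infinite with positive conditional probability. By monotone convergence, $\mathbb E[g_r(Y)|X=x]\to\infty$. Fix $z_0\in\mathcal Z$, and choose $r\ge\|z_0\|$ for which this expectation exceeds $C(z_0|x)+1$. Every $z$ with $\|z\|>r$ is then strictly worse than $z_0$, both for $C(\cdot|x)$ and, for all large $N$, for $\widehat C_N(\cdot|x)$.

In either case, (1) and eventually (2) have solutions, all lying in one compact set $\mathcal Z_0$. Therefore

$$0\le C(\hat z_N(x)|x)-v^*(x)\le2\sup_{z\in\mathcal Z_0}\big|\widehat C_N(z|x)-C(z|x)\big|\to0,$$

which is asymptotic optimality. By continuity, every cluster point of $\hat z_N(x)$ belongs to $\mathcal Z^*(x)$. Compactness of $\mathcal Z_0$ then gives consistency. $\square$
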